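# Randomized constant-delay enumeration of instantiations in singly connected Bayesian networks, with polynomial preprocessing and polylogarithmic words

Claude

*Autonomous unpublished manuscript*

## Abstract

Many uses of a Bayesian network call for its instantiations one after another, the most probable first. Srinivas and Nayak showed that in a singly connected network of size $N$ and maximum degree $\Delta$, the $k$th instantiation can be found in time $O(N\Delta^3k)$. Later algorithms reduced the cost of keeping the output in order to a logarithm per instantiation. We show how to remove this logarithm, for arbitrary real probabilities and with no bound on degrees or numbers of states. Our algorithm is randomized, always gives the exact order, and reports each instantiation by two pointers. On a real RAM with $w$-bit words, after polynomial preprocessing, every delay is $O(\min\{\log N,\,1+\log^3N/w\})$ with high probability. The delay is thus constant when $w=\Omega(\log^3N)$. With words of the minimum size $\Theta(\log(N+k))$, the first $k$ instantiations take time $2^{O(\log^3N)}+O(k)$. The results extend to multiply connected networks, with $N$ replaced by the size of a given junction tree.

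## 1 INTRODUCTION

An instantiation of a Bayesian network assigns a state to every node, and so offers a complete explanation of the evidence. The best explanation is often not enough. A diagnosis may be refuted by a test, or a labeling of a sentence rejected by a later stage of analysis. The application then asks for the next best, and it cannot say in advance how often it will ask. The natural measure of efficiency is the *delay*, the time between successive instantiations.

Srinivas and Nayak [1996] solved this problem for singly connected networks by passing lazy sorted lists as messages. Let the network have $n$ nodes, maximum degree $\Delta$, and $N\ge2$ table entries in total. Their delay before the $k$th instantiation is $O(N\Delta^3k)$. Much better bounds are now known [Nilsson, 1998; Eppstein and Kurz, 2017; Tziavelis *et al.*, 2022]. Beyond the time to write the answer, the best of these methods spend $O(\log k)$ per instantiation on maintaining the order. For chains this can be lowered to $O(\log N)$ [Tziavelis *et al.*, 2022; Gawrychowski *et al.*, 2024]. To our knowledge, no published algorithm avoids such a term for general networks with real probabilities.

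Early in the enumeration the logarithm is unavoidable. Enumerating a single node with $N$ states sorts $N$ reals, which takes $\Omega(N\log N)$ comparisons whatever the word size. But a network can have exponentially many instantiations, all determined by the same $N$ numbers. We show that the logarithm need not be paid for all of them.

We work on a real RAM. Real registers support arithmetic and comparison at unit cost, with no rounding and no access to digits. Words have $w$ bits and support the usual arithmetic, Boolean operations and shifts. Random bits are available. Words must be able to address the memory, so $w=\Omega(\log(N+k))$ when $k$ instantiations are requested. Logarithms are to base two.

An instantiation is *reported* by giving its probability and pointers to two stored partial instantiations on complementary sets of nodes. The state of any node can then be read in constant time, and the whole instantiation can be written out in time $O(n)$.

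**Theorem 1.** *Fix $c\ge1$. Let $B$ be a singly connected Bayesian network with $N$ real table entries, and put*
$$\tau=\min\Big\{\log N,\ 1+\frac{\log^3N}{w}\Big\}.$$
*On the machine above, a randomized algorithm with $N^{O(1)}$ preprocessing time reports the instantiations of $B$, each once, in nonincreasing order of probability. The output is always correct. With probability at least $1-N^{-c}$, all delays are $O(\tau)$. The memory used after $k$ outputs is $N^{O(1)}+O(k)$.*

For $w=\Omega(\log^3N)$ the delay is constant, which is optimal. This condition on $w$ holds automatically once $k\ge2^{\log^3N}$. For every admissible word size, the first $k$ instantiations are therefore reported in total time $2^{O(\log^3N)}+O(k)$ with high probability. The coefficient of $k$ does not depend on the network.

The algorithm is developed in two stages. Section 2 describes the $K$ best instantiations as polynomially many shifted copies of much shorter lists, and cuts them into small windows. Section 3 sorts the windows by a procedure that can run on many windows at once. Section 4 makes the algorithm incremental and proves Theorem 1. Section 5 treats multiply connected networks and evidence. Section 6 discusses related work, and Section 7 concludes.

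## 2 DESCRIBING THE LIST OF INSTANTIATIONS

In this section and the next, $K$ is given and we want the $K$ best instantiations in order. We assume that $K$ is at most the number of instantiations. Each instantiation selects its own set of $n$ table entries, so $\log K\le N$.

We also assume $K\ge K_0$, where $K_0$ is a sufficiently large fixed power of $N$. Several other parameters of size $N^{O(1)}$ will appear, and none depends on $K_0$. We choose $K_0$ last, so that every additive term $N^{O(1)}$ below is $O(K)$.

### 2.1 WHAT ARE THE COSTS?

We first replace the table entries $p_1,\dots,p_N$ by integer costs. The cost of an instantiation is the sum of the costs of the entries it selects.

To settle ties, we order instantiations by three criteria in turn:

1. fewer zero entries;
2. a larger product of the nonzero entries;
3. a smaller sum of $2^{j-1}$ over the selected entries $j$.

This is a strict total order, and probability is nonincreasing along it.

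**Lemma 2.** *In time $N^{O(1)}$ we can compute nonnegative integer costs of $N^{O(1)}$ bits such that this order is the order of strictly increasing cost.*

*Proof.* The construction is that of Frank and Tardos [1987]. We repeat it to check that it needs no real logarithms or rounding.

Let $c_j=-\log p_j$ if $p_j>0$, and $c_j=0$ otherwise. The sign of an integer form $\sum e_jc_j$ is found by comparing two products of powers of the nonzero $p_j$. By repeated squaring, this takes time polynomial in $N$ and in the bit length of the $e_j$.

Put $\delta=1/(4N)$ and $Q=2^{N^2}\delta^{-N}$. Given a rational vector $\alpha'\in\mathbb Q^N$, one can find in polynomial time an integer $1\le q\le Q$ and a vector $v\in\mathbb Z^N$ with $\|q\alpha'-v\|_\infty\le\delta$ [Lenstra *et al.*, 1982].

Start with $c^{(1)}=(c_1,\dots,c_N)$. While $c^{(i)}\ne0$, let $\mu=\|c^{(i)}\|_\infty$ and $\alpha=c^{(i)}/\mu$. Binary search by sign tests gives a dyadic vector $\alpha'$ with $\|\alpha'-\alpha\|_\infty\le\delta/Q$. From it we obtain $q$ and $v^{(i)}$ with $\|q\alpha-v^{(i)}\|_\infty\le1/(2N)$. Set
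$$c^{(i+1)}=q\,c^{(i)}-\mu\,v^{(i)}.$$
If $\alpha_j\in\{0,1,-1\}$, then $q\alpha_j$ is an integer, so $c^{(i+1)}_j=0$. The support thus shrinks, and there are $r\le N$ rounds. Since $\|v^{(i)}\|_\infty\le Q$, each coordinate of $c^{(i)}$ is an integer form in the $c_j$ whose coefficients have absolute sum at most $(2Q)^i$. We store these coefficients. All sign tests then take polynomial time.

For $u\in\{-1,0,1\}^N$ we have
$$q\,c^{(i)}\cdot u=\mu\,v^{(i)}\cdot u+c^{(i+1)}\cdot u,\qquad |c^{(i+1)}\cdot u|\le\mu/2 .$$
So $c^{(1)}\cdot u$ has the sign of the first nonzero $v^{(i)}\cdot u$, and is zero if there is none. As $|v^{(i)}\cdot u|\le NQ$, the same is true of $a\cdot u$ for $a=\sum_i(NQ+1)^{r-i}v^{(i)}$. Taking $u$ to be the difference of two incidence vectors shows that $a$ realizes the second criterion.

Let $A=\|a\|_\infty+1$. Give entry $j$ the cost
$$2^N\big(a_j+A+2NA\,[p_j=0]\big)+2^{j-1}.$$
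Every instantiation selects $n\le N$ entries, so these costs apply the three criteria in turn. ∎

Fix a power of two $L=N^{O(1)}$, with $L\ge N$, such that every instantiation costs less than $2^L$. These integers are far too long to be read once per output. We will read them only for a much smaller collection of partial instantiations.

### 2.2 CUTTING AN INSTANTIATION IN TWO

For each node form a *cluster* consisting of the node and its parents, and assign the node's table to it. Join two clusters when their nodes are joined by an arc, and link the resulting components into one tree. This is a junction tree: the clusters containing any given node form a connected subtree.

Root the tree. Replace each vertex with more than two children by a chain of copies, leaving its table with one copy. The tree now has at most $2N$ vertices. Each has at most two children, and each cluster has at most $N$ joint states.

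For a vertex $t$, let $U_t$ be the set of nodes that occur only in the subtree of $t$. Let $S_t$ be the set of nodes that occur both inside and outside that subtree. It lies in the clusters of both $t$ and its parent, and is empty at the root.

A *type* is a pair $\theta=(t,s)$, where $s$ is a joint state of $S_t$. There are at most $2N^2$ types. An *inside part* of type $\theta$ is an assignment $x$ to $U_t$. An *outside part* is an assignment $y$ to all other nodes that agrees with $s$. We charge the tables in the subtree of $t$ to $x$, and the other tables to $y$. Within a type, any $x$ combines with any $y$, and
$$\operatorname{cost}(x,y)=\operatorname{cost}(x)+\operatorname{cost}(y).\tag{1}$$

Let $H$ be a parameter, fixed below. Given an instantiation, call a vertex $t$ *heavy* if the inside part at $t$ is not among the $H$ cheapest of its type. The root is always declared heavy. We *file* the instantiation under its type at the first heavy vertex in postorder.

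**Lemma 3.** *The instantiations filed under a type $\theta$ form a product $X_\theta\times V_\theta$ of a set of inside parts and a set of outside parts, with $|X_\theta|\le NH^2$. If $(x,y)$ is filed under $\theta$ and is among the $K\ge H$ best instantiations, then $y$ is among the $\lfloor K/H\rfloor$ cheapest outside parts of type $\theta$.*

*Proof.* Let $\theta=(t,s)$. The pair $(x,y)$ is filed under $\theta$ exactly when both of the following hold.

(i) The vertex $t$ is heavy, and no proper descendant of $t$ is heavy.

(ii) No vertex outside the subtree of $t$ that precedes $t$ in postorder is heavy.

Whether $t'$ is heavy depends only on the states of $U_{t'}\cup S_{t'}$. For $t'$ in the subtree of $t$, this set lies in $U_t\cup S_t$. Thus (i) is a condition on $x$ alone. For $t'$ as in (ii), the subtrees of $t$ and $t'$ are disjoint, so this set avoids $U_t$. Thus (ii) is a condition on $y$ alone. This gives the product.

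An inside part is determined by the state of the cluster of $t$ and the inside parts at the children of $t$. The cluster state fixes the types at the children. By (i), each child then has at most $H$ possible inside parts. Hence $|X_\theta|\le NH^2$.

At the root there is only one outside part, so the last claim is immediate. Elsewhere, suppose $y$ is the $j$th cheapest outside part. Combine any of the $H$ cheapest inside parts with any of the $j$ cheapest outside parts. By (1), this gives $Hj$ instantiations cheaper than $(x,y)$. So $Hj\le K$. ∎

The $M$ cheapest inside or outside parts of a type can be listed in order in time $M\cdot N^{O(1)}$. To do so, fix $s$ and one part of the other kind as evidence, and apply the partitioning method of Lawler [1972]. Each output takes $O(n)$ optimizations by dynamic programming on the tree and $O(n)$ operations on a heap of size at most $n2^N$.

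We store each part as an array of states, together with its integer cost and the product of its table entries. We also load its integer cost into a real register, using $O(L)$ additions. By (1), *two instantiations given by stored parts can be compared exactly in constant time.* The probability of such an instantiation takes one multiplication.

Once the $H$th smallest inside cost of every type is known, conditions (i) and (ii) can be tested in polynomial time. Let $\gamma=N^{O(1)}$ bound the time to list, store and test one part. This bound does not depend on $H$ or $K$. We now fix
$$G=\max\{L^3,\gamma\},\qquad H=N^2G.$$

The sets $X_\theta$ are computed in time $N^{O(1)}$ by testing the candidates counted in Lemma 3. Let $Y_\theta$ consist of the members of $V_\theta$ among the $\lfloor K/H\rfloor$ cheapest outside parts. Then
$$\sum_\theta|Y_\theta|\le 2N^2K/H=2K/G,\tag{2}$$
and all the $Y_\theta$ are computed in time $O(\gamma K/G)=O(K)$. We keep $X_\theta$ and $Y_\theta$ sorted by cost.

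### 2.3 WINDOWS AND TILES

Regard $X_\theta\times Y_\theta$ as a matrix, without writing it down. Its rows and columns increase in cost. Let $P\le2N^3H^2$ be the number of rows in all the matrices together.

By Lemma 3, the entries of the matrices are distinct instantiations and include the $K$ best. Call these $K$ entries *active*. They form a prefix of each row. The rank of an entry among all entries is found by one binary search in each row. An outer binary search in each row therefore finds all the active prefixes in time $O(P^2\log^2K)=N^{O(1)}$.

Merging the active prefixes with a heap takes time $O(K\log N)$. This will give the first term in $\tau$. For the second term we partition the active entries in two ways.

*Windows.* Sample every $H$th entry of each active prefix, and sort the samples. This takes time $O((K/H)\log K)=O(K)$. Use every $P$th sample as a boundary, and cut the active entries just after each boundary. We call the resulting intervals of cost *windows*.

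A window contains at most $P$ samples. A row that contributes $\sigma$ samples to a window contributes fewer than $(\sigma+1)H$ entries. So a window has at most
$$D=2PH=N^{O(1)}$$
entries. There are at most $K/(PH)+1=O(K/D)$ windows. Scanning every row against the boundaries distributes the entries to their windows in time $O(K)$. It remains to sort each window.

*Tiles.* Cut each matrix into $G\times G$ blocks, allowing smaller blocks at the far edges. A *tile* is a block that contains an active entry.

**Lemma 4.** *There are $O(K/G^2)$ tiles. Only $O(K/G)$ pairs of a window and a tile have an entry in common.*

*Proof.* If block $(i+1,j+1)$ of a matrix contains an active entry, then block $(i,j)$ consists of $G^2$ active entries. So each diagonal of blocks has at most one tile with fewer than $G^2$ active entries. The matrix of type $\theta$ has at most $(|X_\theta|+|Y_\theta|)/G+2$ diagonals. By (2), the number of tiles is at most
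$$K/G^2+(P+2K/G)/G+4N^2=O(K/G^2).$$

Now cut each active prefix at the window boundaries and at the tile boundaries. The number of pieces is at most $P\,(K/(PH)+1)+K/G=O(K/G)$. Each piece lies in one window and one tile, and every intersecting pair contains a piece. ∎

The two partitions have different uses. All remaining order relations lie within windows. The digits of the costs are best handled in tiles, where $2G$ long integers describe $G^2$ sums. Lemma 4 lets us move information between the two in long blocks.

## 3 SORTING THE WINDOWS

We regard the costs in a window as distinct $L$-bit strings $z_1,\dots,z_b$, most significant bit first, numbered in any order.

### 3.1 FINDING THE ORDER FROM PREFIXES

Let $\operatorname{first}(i,m)$ be the least $j$ such that $z_j$ and $z_i$ agree in their first $m$ bits. For $i\ge2$, let $\lambda_i<L$ be the length of the longest prefix that $z_i$ shares with an earlier string. Thus $\operatorname{first}(i,m)<i$ exactly when $m\le\lambda_i$.

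The procedure in Figure 1 finds all the $\lambda_i$ by simultaneous binary search. It is a form of the range reduction of Kirkpatrick and Reisch [1984]. A *query* $(j,m)$ refers to the first $m$ bits of $z_j$.

---

**begin Find-prefixes**

1. For all $i\ge2$, set $\ell_i=0$ and $\pi_i=1$.
2. For $h=L,L/2,\dots,2$:

   (a) For all $i\ge2$, set $m_i=\ell_i+h/2$ and issue the queries $(i,m_i)$ and $(\pi_i,m_i)$.

   (b) Group together the queries that have the same length and the same prefix.

   (c) For all $i\ge2$, let $j$ be the least string index in the group of $(i,m_i)$. If $j<i$, set $\ell_i=m_i$ and $\pi_i=j$.

**end Find-prefixes**

Figure 1: Finding the longest prefix shared with an earlier string.

---

**Lemma 5.** *On termination, $\ell_i=\lambda_i$ and $\pi_i=\operatorname{first}(i,\lambda_i)$ for all $i\ge2$. Given these values, the window can be sorted in time $O(b+L)$.*

*Proof.* We claim that at the start of the round with parameter $h$,
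$$\ell_i=h\lfloor\lambda_i/h\rfloor,\qquad\pi_i=\operatorname{first}(i,\ell_i).$$
This holds for $h=L$. Assume it for $h$, fix $i$, and let $j=\operatorname{first}(i,m_i)$. We show that the query $(j,m_i)$ is issued.

If $j=\pi_i$, then $i$ issues it. Otherwise $\pi_i<j$, because $z_j$ shares its first $\ell_i$ bits with $z_i$ and $\pi_i$ is the least index that does so. Hence $j\ge2$ and $\lambda_j\ge\ell_i$. Also $\operatorname{first}(j,m_i)=j$, so $\lambda_j<m_i$. It follows that $\ell_j=\ell_i$ and $m_j=m_i$, and $j$ itself issues the query.

Step (c) therefore finds $\operatorname{first}(i,m_i)$, and it updates exactly when $m_i\le\lambda_i$. This proves the claim for $h/2$. After the last round it holds with $h=1$.

For the second statement, put $\lambda_1=-1$. Let $C_i$ be the set of strings that share their first $\lambda_i+1$ bits with $z_i$. Its earliest member is $z_i$, and $C_1$ is the whole window.

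Divide $C_i\setminus\{z_i\}$ into classes according to the length $\lambda>\lambda_i$ of the longest common prefix with $z_i$. A class consists of all strings that agree with $z_i$ in $\lambda$ bits and differ in the next. Its earliest member $z_j$ has $\lambda_j=\lambda$ and $\pi_j=i$, and the class is $C_j$. Repeating this division from $C_1$ reaches every string. So the classes of $C_i$ are exactly the sets $C_j$ with $\pi_j=i$.

Each such class lies wholly below or wholly above $z_i$, and one comparison of $z_j$ with $z_i$ tells which. The sorted order of $C_i$ consists of the lower classes by increasing $\lambda_j$, then $z_i$, then the upper classes by decreasing $\lambda_j$. One counting sort on the $\lambda_j$ arranges the children of all vertices in the tree defined by $\pi$. A traversal of this tree gives the order. ∎

### 3.2 COMPUTING THE FINGERPRINTS

Step (b) only tests prefixes for equality, so we can replace them by fingerprints [Karp and Rabin, 1987]. Let $J$ be the least power of two with $J\ge D^2L^2N^{c+3}$. Choose a prime $q$ uniformly from the first $J$ primes, and use it for all windows. It has $O(\log N)$ bits. Define
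$$f_m(z)=\lfloor z/2^{L-m}\rfloor\bmod q .$$

Call a window *bad* if two of its strings have different prefixes of the same length with the same fingerprint. A nonzero difference of two prefixes has at most $L$ prime divisors. There are at most $D^2$ pairs and $L$ lengths, and the windows do not depend on $q$. Hence
$$\Pr[\text{a given window is bad}]\le D^2L^2/J\le N^{-c-3}.\tag{3}$$

Within a tile, fingerprints can be assembled from a small table. Let an entry have inside cost $\xi$ and outside cost $\eta$, and put $E=2^{L-m}$. Then
$$f_m(\xi+\eta)\equiv f_m(\xi)+f_m(\eta)+\big[\,\xi\bmod E\ \ge\ E-(\eta\bmod E)\,\big]\pmod q.\tag{4}$$

For each $m<L$, sort together the numbers $\xi\bmod E$ of the tile's rows and the numbers $E-(\eta\bmod E)$ of its columns. Give equal numbers equal ranks. For every row and column, record its rank and its fingerprint. The carry in (4) is then decided by comparing two ranks.

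The table of a tile has at most $2GL\le G^2$ records of $O(\log N)$ bits. It is built in time $O(GL^2\log G)=O(G^2)$. By Lemma 4, all tables are built in time $O(K)$.

### 3.3 AN EFFICIENT WAY OF ANSWERING THE QUERIES

Answering the queries one at a time would cost $\Theta(\log L)$ per instantiation and gain nothing. We instead let each bit position of a word work on a different window or tile.

Let $W$ be the largest power of two not exceeding $\min\{w,\log^3N\}$. An array of short records is stored as one bit string, with $W$ bits to a word. A stretch of $\ell$ bits can be copied in time $O(1+\ell/W)$.

Consider arrays of $b=N^{O(1)}$ records, each of $O(\log N)$ bits, with $b\ge N$. We use three *array operations*:

- sort the records by given fields;
- apply to each record a fixed sequence of additions, subtractions, comparisons and conditional assignments;
- in each maximal run of records that agree in given fields, copy a field of the first record to the others.

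**Lemma 6.** *The same array operation can be applied to $M$ such arrays in time $O(Mb\log^2N/W)+N^{O(1)}$.*

*Proof.* Each operation has a Boolean circuit with $O(b\log^2N)$ gates that can be constructed in polynomial time. For sorting, use a network of $O(b\log b)$ comparators [Ajtai *et al.*, 1983], each made of $O(\log N)$ gates. The other two operations need $O(\log N)$ gates per record, the last by a scan from left to right. The depth of the circuit is irrelevant.

Take the arrays $W$ at a time, padding the last group. Transpose them so that the $i$th word holds the $i$th bit of each array. A $W\times W$ bit matrix is transposed in time $O(W\log W)$ by recursively exchanging off-diagonal blocks with masks and shifts. A group is thus transposed in time $O(b\log N\log W)$. Evaluate the circuit with one Boolean word operation per gate, and transpose the output back. Each group takes time $O(b\log^2N)$. ∎

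**Lemma 7.** *Find-prefixes, with fingerprints in place of prefixes, can be run on all windows in total time $O(K+K\log^3N/W)$.*

*Proof.* In each window, number the tiles that it meets. Give each entry a *name* with four fields: its index in the window, the local number of its tile, and its row and column within that tile. A name has $O(\log N)$ bits, however large $K$ is.

We represent $i$ and $\pi_i$ by their names. We pad every window to $D$ records with marked dummies, which take no part in the queries. Since there are $O(K/D)$ windows, this setup takes time $O(K)$.

Consider one round. Step (a) takes a constant number of array operations. Tag each query with its position in the window's array of queries. There are at most $2K$ queries, and we obtain their fingerprints as follows.

1. In each window, sort the queries by tile number. The queries addressed to one tile now form a contiguous stretch.

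2. Find the ends of the stretches by binary search. Allocate a buffer of the required size for each tile, copy the stretches into the buffers, and record where each came from. By Lemma 4 there are $O(K/G)$ stretches. This step takes time $O((K/G)\log N+K\log N/W)$.

3. Cut each buffer into chunks of $G^2$ queries, padding the last one. Append a copy of the tile's table, padded to $G^2$ records, to each chunk. By Lemma 4 there are $O(K/G^2)$ chunks.

4. In each chunk, tag the records with their positions. Sort by length and row, placing the table record for that length and row before the matching queries, and copy its contents to them. Do the same for columns. Evaluate (4) in every query, and sort back by position. Reduction modulo $q$ needs only a conditional subtraction, so this is a constant number of array operations.

5. Copy the answered queries back along the moves recorded in step 2.

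For steps (b) and (c), sort the queries of each window by length, fingerprint and string index. Copy the first name in each run of equal length and fingerprint to the whole run. Sort back by position, and update $\ell_i$ and $\pi_i$.

A round thus uses a constant number of array operations on $O(K)$ records in all. By Lemma 6 it takes time
$$O\big(K\log^2N/W+(K/G)\log N\big)+N^{O(1)}.$$
There are $\log L=O(\log N)$ rounds, and $G\ge N^3$. Summing over the rounds gives the bound. The final values are unpacked in time $O(K)$. ∎

## 4 COMPLEXITY OF THE INCREMENTAL ALGORITHM

Figure 2 collects the steps.

---

**begin Best-instances**$(K)$

1. Compute the integer costs, the lists $X_\theta$ and $Y_\theta$, and the active prefixes.
2. If $\tau=\log N$, merge the prefixes with a heap and return the result.
3. Form the windows and tiles. Choose $q$ and build the tile tables.
4. Run **Find-prefixes** on all windows, as in Lemma 7.
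5. Order each window as in Lemma 5, and compare neighboring entries exactly. If any pair is out of order, sort that window by mergesort.
6. Return the concatenation of the windows.

**end Best-instances**

Figure 2: Computing the $K$ best instantiations in order.

---

Even in a bad window, Find-prefixes maintains $\pi_i<i$ and $0\le\ell_i<L$. The traversal of Lemma 5 therefore produces some permutation of the window within the same time. The check in step 5 makes the output correct for every choice of $q$, and mergesort is called only on bad windows.

Apart from these calls, step 4 takes time $O(K+K\log^3N/W)$, and steps 1, 3, 5 and 6 take time $O(K)$. By (3) and Markov's inequality, the fraction of bad windows exceeds $1/N$ with probability at most $N^{-c-2}$. When it does not, the calls to mergesort take time $O((K/N)\log D)=O(K)$. The memory used is $O(K)$, since $W=\Omega(\log N)$ and each round reuses the space of the one before. We have proved the following.

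**Proposition 8.** *Let $K\ge K_0$ be at most the number of instantiations. Best-instances$(K)$ always returns the $K$ best instantiations in the order of Section 2.1. It uses $O(K)$ memory. With probability at least $1-N^{-c-2}$ it takes time $O(K\tau)$.*

*Proof of Theorem 1.* If there are fewer than $K_0$ instantiations, list and sort them during preprocessing. Otherwise the preprocessing is a call to Best-instances$(K_0)$, which takes time $N^{O(1)}$ for every $q$.

Suppose that the $K$ best instantiations have been computed and that more exist. While reporting those of rank greater than $K/2$, run Best-instances on the smaller of $2K$ and the total number of instantiations. Perform $C\tau$ of its steps with each output, for a sufficiently large constant $C$. Then finish the call if necessary, and continue from rank $K+1$ of the new list.

All calls use the same strict order, so no instantiation is repeated or missed. A call that meets the time bound of Proposition 8 ends before its output is needed. There are at most $N$ such calls, because there are at most $2^N$ instantiations. With probability at least $1-N^{-c}$ they all meet the bound, and then every delay is $O(\tau)$.

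We keep the stored parts from all calls, so reported pointers remain valid. The memory is a geometric sum bounded by $N^{O(1)}+O(k)$. ∎

The preprocessing need not postpone the first answers. The three criteria of Section 2.1 can be kept as a triple of reals, and such triples are combined and compared in constant time. Any earlier enumerator that only combines and compares weights can therefore produce our order. Let it supply the first $K_0$ outputs, and run Best-instances$(2K_0)$ during the second half of them, capping $2K_0$ as above. This adds $O(\tau)=O(\log k)$ to each of those delays. The combined algorithm starts as quickly as the earlier one, and with high probability has delay $O(\tau)$ for all $k>K_0$.

## 5 MULTIPLY CONNECTED NETWORKS AND EVIDENCE

Single connectedness was used only to construct the junction tree in Section 2.2. Suppose instead that an arbitrary network is given with a junction tree in which every table is assigned to a cluster containing its nodes. Let $N$ be the number of table entries plus the total number of joint states of the clusters. After copying vertices as before, the tree has at most $2N$ vertices, and each cluster has at most $N$ states. Theorem 1 therefore holds with this $N$ and the same proof.

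For example, suppose we are given a junction tree with $O(n)$ clusters of at most $r$ nodes, and that each node has at most $d$ states. Then $\log N=O(\log n+r\log d)$, so the delay is polynomial in $r$, and only the preprocessing time is exponential in $r$. In the conditioning bound of Srinivas and Nayak [1996], by contrast, the number of cutset states multiplies every delay.

Evidence is handled as they handle it, by keeping only the observed state of each evidence node. Our proofs never use the normalization of the tables, so they apply unchanged. If the evidence has positive probability, the resulting order is that of posterior probability.

## 6 RELATED WORK

Nilsson [1998] enumerates the most probable configurations of a junction tree by partitioning in the manner of Lawler [1972]. For a chain, the problem is one of listing shortest paths in an acyclic graph. Eppstein [1998] finds the $k$ shortest such paths in constant time each if their order is not required, and in $O(\log k)$ time each if it is. Eppstein and Kurz [2017] find the $k$ best solutions of a fixed monadic second-order problem on graphs of bounded treewidth in time $O(n+k\log n)$.

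In database theory, Tziavelis *et al.* [2022] rank the answers to acyclic joins with overhead $O(\log k)$ per answer. They reduce the overhead for queries of large diameter, down to the logarithm of the input size for paths. Amarilli *et al.* [2024] obtain delay $O(\log k)$ for smooth deterministic decomposable circuits with a fixed number of variables. Gawrychowski *et al.* [2024] remove the logarithm for paths by a randomized rounding method, at the price of a factor in the delay that is polynomial in the number of distinct weights. A Bayesian network may have $N$ distinct weights. The plan of converting weights to integers and sorting in doubling batches appears in their work.

The product of two sorted lists, which is the central operation of Srinivas and Nayak, is the problem of sorting $X+Y$. For lists of length $m$, Turkcan [2026] gives a deterministic real RAM algorithm with running time $O(m^2\log m/\sqrt{\log\log m})$. That algorithm also passes to long integers and tests prefixes of a sum using data stored with its two summands. A later preprint [arXiv:2612.50869] reports expected quadratic time. For a single sumset these results are stronger than ours. A network, however, can yield a union of polynomially many unrelated sumsets, for instance one for each state of a root node. Merging them with a heap restores the logarithm.

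Our tools are classical. Lemma 2 is due to Frank and Tardos [1987]. The product-of-ranks bound in Lemma 3 is familiar from selection in $X+Y$ [Frederickson and Johnson, 1982]. Running a circuit in each bit position of a word is known as bit slicing [Biham, 1997]. Range reduction, hashing and packed sorting are combined in the signature sort of Andersson *et al.* [1998], which sorts $m$ integers in expected linear time when $w\ge\log^{2+\varepsilon}m$. That algorithm requires each key to fit in a word, whereas our keys have $N^{O(1)}$ bits. What is added here is the decomposition into windows and tiles, which lets packed methods work on keys that are never written down.

## 7 CONCLUSION

We have given a randomized algorithm that reports the instantiations of a singly connected network in exact order of probability. After polynomial preprocessing, its delay on a real RAM is constant with high probability, provided that words have $\Omega(\log^3N)$ bits. With words of minimum size, the same delay is reached after quasi-polynomially many outputs.

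The result is asymptotic. The preprocessing polynomial has high degree, and we have not implemented the algorithm. For $w=\Theta(\log N)$ our bound is $O(\log N)$, and we leave open whether polynomial preprocessing permits constant delay at that word size. We also leave open whether the fingerprints can be replaced by a deterministic test.
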